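# STRONG CONVERGENCE OF THE GENERAL VISCOSITY EXPLICIT RULE BEYOND INVERSE STRONG MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Abstract** The general viscosity explicit rule of Cholamjiak, Suantai and Sunthrayuth finds a zero of $A+B$ when $A$ is inverse strongly monotone and $B$ is maximal monotone. We prove its strong convergence for a strictly larger class of operators $A$, which contains the saddle operator of every strongly convex–concave function with Lipschitz gradient. In the new cases we require step sizes of bounded variation and an adjusted bound on the viscosity term, and we show that neither requirement can be omitted. For bounded complex-linear $A$ our hypothesis is necessary and sufficient for convergence with all $B$, all constant steps in $(0,2\alpha)$ and all constant relaxation parameters. It says that $I-2\alpha A$ has numerical radius at most one. We also determine the real monotone matrices $A$ for which some nonvanishing step size works for all $B$.

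**Keywords** Monotone operator, forward–backward splitting, viscosity method, strong convergence, numerical radius.

**MSC(2020)** 47H05, 47J25, 47A12, 65K15.

## 1. Introduction

Throughout, $H$ is a real Hilbert space. Given a monotone operator $A:H\to H$ and a maximal monotone operator $B:H\multimap H$, the *variational inclusion problem* asks for $z\in H$ with

$$0\in (A+B)z. \tag{1.1}$$

We write $S=(A+B)^{-1}0$ and consider only problems with $S\ne\emptyset$.

The basic splitting method for (1.1) is the *forward–backward algorithm* [4, 13],

$$x_{n+1}=J_r^B(x_n-rAx_n),\qquad J_r^B=(I+rB)^{-1}. \tag{1.2}$$

It converges weakly if $A$ is $\alpha$-inverse strongly monotone and $0<r<2\alpha$. López et al. [14] obtained strong convergence by adding an anchor, and Lin and Takahashi [12] did so with the viscosity method of Moudafi [17].

Marino and Xu [16] combined a $\theta$-contraction $h$ with a strongly positive operator $G$ of coefficient $\bar\gamma$. With this kind of viscosity term, Cholamjiak, Suantai and Sunthrayuth [8] studied the *general viscosity explicit rule*

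$$\begin{cases}\bar x_{n+1}=\beta_nx_n+(1-\beta_n)J_{r_n}^B(x_n-r_nAx_n),\\ z_n=t_nx_n+(1-t_n)\bar x_{n+1},\\ x_{n+1}=\alpha_n\gamma h(x_n)+(I-\alpha_nG)J_{r_n}^B(z_n-r_nAz_n)+e_n,\end{cases}\tag{1.3}$$

where $e_n$ is an error. They assumed that $A$ is $\alpha$-inverse strongly monotone, $\gamma\theta<\bar\gamma$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\liminf(1-t_n)(1-\beta_n)>0$, and that $\{r_n\}$ stays in a compact subset of $(0,2\alpha)$. For errors that are summable or $o(\alpha_n)$, their proofs give strong convergence to the point $z\in S$ determined by

$$\langle Gz-\gamma h(z),p-z\rangle\ge0,\quad\forall p\in S. \tag{1.4}$$

For related viscosity schemes, the contraction may be replaced by a Meir–Keeler mapping [21], and the resolvent parameters may tend to zero at suitable rates [20]. The assumption on $A$ is harder to weaken, because (1.2) diverges when $B=0$ and $A$ is a rotation of the plane through a right angle.

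One remedy is to change the iteration. Tseng [23] adds a second forward step, and Malitsky and Tam [15] add a reflection term. See [22] for a viscosity version of the former and [19] for the sharp step size of the latter. For the unchanged forward–backward step, Chen and Rockafellar [7] assume strong monotonicity. Bùi and Combettes [5] unify several sufficient conditions in a three-point inequality. There are also results for saddle problems with bilinear coupling and strong convexity in one variable, in which $B$ is absent or acts on the two variables separately [1, 6, 9].

This leads to the following question. *For which $A$ does (1.3) converge, with nonvanishing steps, whatever the maximal monotone operator $B$?*

We give a sufficient condition that is strictly weaker than inverse strong monotonicity (Definition 2.1). Under it, Theorem 3.1 proves strong convergence of (1.3), subject to a condition on the variation of the steps and a bound on the viscosity term. For inverse strongly monotone $A$, these add nothing to the assumptions of [8]. In the new cases the limit solves an oblique version of (1.4). Theorem 3.2 recovers (1.4) itself by moving the viscosity term inside the resolvent. Theorems 3.3 and 3.4 show that our condition is also necessary for complex-linear operators and for real monotone matrices. We do not claim necessity for nonlinear operators.

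The condition adds a potential term to the usual three-point inequality. This device is a storage function in the sense of Willems [25], and the related control-theoretic analysis of algorithms is developed in [11]. In the linear case the potential comes from a theorem of Ando [2]. Numerical ranges have also been used in the stability theory of implicit–explicit schemes [18]. To our knowledge, the class of operators below and the convergence and characterization theorems for it are new.

## 2. Preliminaries and lemmas

We use the following terminology.

• $A:H\to H$ is *$\alpha$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$.

• $h:H\to H$ is a *$\theta$-contraction* if it is $\theta$-Lipschitz with $0\le\theta<1$.

• A bounded linear operator $G$ is *strongly positive with coefficient $\bar\gamma>0$* if $\langle Gx,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$. It need not be self-adjoint. We put $\delta(G)=\inf_{t\in\mathbb R}\|G-tI\|$.

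• The *numerical radius* of a bounded operator $M$ on a complex Hilbert space with inner product $(\cdot,\cdot)$ is $w(M)=\sup_{\|x\|=1}|(Mx,x)|$.

For a nonempty closed convex set $C$, the normal cone operator $N_C$ is maximal monotone, and its resolvents all equal the metric projection $P_C$. If $A:H\to H$ is monotone and continuous and $B$ is maximal monotone, then $A$ and $A+B$ are maximal monotone. In particular, $S$ is closed and convex, and the graph of $A+B$ is sequentially closed in the weak $\times$ strong topology (see [4]).

**Lemma 2.1** ([26]). *Let $s_n\ge0$ and $s_{n+1}\le(1-\gamma_n)s_n+\delta_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\sum|\delta_n|<\infty$. Then $s_n\to0$.*

**Lemma 2.2** ([2]). *If $M$ is a bounded operator on a complex Hilbert space and $w(M)\le1$, then $M=(I+Z)^{1/2}K(I-Z)^{1/2}$ for some operators $Z=Z^*$ and $K$ of norm at most one.*

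**Lemma 2.3** ([10, 24]; see also [3]). *Let $E\subset H$, $f:E\to\mathbb R$, $g:E\to H$ and $L>0$ satisfy*

$$f(y)\le f(x)+\tfrac12\langle g(x)+g(y),y-x\rangle+\tfrac L4\|y-x\|^2-\tfrac1{4L}\|g(y)-g(x)\|^2,\quad\forall x,y\in E.$$

*Then $f$ extends to a differentiable function on $H$ whose gradient is $L$-Lipschitz and equals $g$ on $E$.*

We now define the class of forward operators.

**Definition 2.1.** Let $\alpha>0$ and $0\le\nu\le\frac1{2\alpha}$. An operator $A:H\to H$ belongs to $\mathcal C(\alpha,\nu)$ if, for each $z\in H$, there is a differentiable function $\varphi_z:H\to\mathbb R$ with $\nu$-Lipschitz gradient such that

$$\langle Ax-Az,y-z\rangle+\frac1{4\alpha}\|y-x\|^2\ge\varphi_z(y)-\varphi_z(x),\quad\forall x,y\in H. \tag{2.1}$$

The largest of these classes, $\mathcal C(\alpha,\frac1{2\alpha})$, is denoted by $\mathcal C(\alpha)$.

We call $\varphi_z$ a *potential*. Adding a constant, we may assume $\varphi_z(z)=0$. We also write

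$$q_z(x)=\langle Ax-Az,x-z\rangle .$$

The next lemma shows that (2.1) amounts to inverse strong monotonicity up to a gradient.

**Lemma 2.4.** (i) *If $A\in\mathcal C(\alpha,\nu)$, then $A$ is monotone and $\frac3\alpha$-Lipschitz, and for all $x,z\in H$,*

$$\|Ax-Az-\nabla\varphi_z(x)\|^2\le\Big(\frac1\alpha+2\nu\Big)q_z(x)\le\frac2\alpha q_z(x), \tag{2.2}$$

$$\|\nabla\varphi_z(x)\|\le\nu\|x-z\|,\qquad|\varphi_z(x)|\le\frac\nu2\|x-z\|^2. \tag{2.3}$$

(ii) *Let $\sigma>0$ and $\nu\ge0$. Suppose that for each $z$ there is a function $\varphi_z$ with $\nu$-Lipschitz gradient such that*

$$q_z(x)\ge\sigma\|Ax-Az-\nabla\varphi_z(x)\|^2,\quad\forall x\in H.$$

*Then $A\in\mathcal C(\alpha,\nu)$, where $\frac1{2\alpha}=\nu+\frac1{2\sigma}$.*

(iii) *$\mathcal C(\alpha,0)$ is the class of $\alpha$-inverse strongly monotone operators.*

**Proof.** Put $d=y-x$ and $g=Ax-Az-\nabla\varphi_z(x)$. We have

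$$|\varphi_z(y)-\varphi_z(x)-\langle\nabla\varphi_z(x),d\rangle|\le\tfrac\nu2\|d\|^2. \tag{2.4}$$

(i) By (2.1) and (2.4), $q_z(x)+\langle g,d\rangle+(\frac1{4\alpha}+\frac\nu2)\|d\|^2\ge0$ for all $d$. Minimizing over $d$ gives $q_z(x)\ge0$ and (2.2). Taking $x=z$ in (2.2) gives $\nabla\varphi_z(z)=0$, and (2.3) follows. Finally,

$$\|Ax-Az\|\le\nu\|x-z\|+\sqrt{\tfrac2\alpha\|Ax-Az\|\|x-z\|}\le\big(\nu+\tfrac1\alpha\big)\|x-z\|+\tfrac12\|Ax-Az\|,$$

which gives the Lipschitz bound.

(ii) By (2.4), the left side of (2.1) minus its right side is at least $\sigma\|g\|^2+\langle g,d\rangle+\frac1{4\sigma}\|d\|^2\ge0$.

(iii) Apply (i) with $\nu=0$, and (ii) with $\varphi_z=0$. □

The following criterion can be checked without finding a potential.

**Lemma 2.5.** *Let $\ell,m>0$, let $A:H\to H$ be $\ell$-Lipschitz, and let $Y$ be a closed subspace of $H$. Suppose that $q_z(x)\ge m\operatorname{dist}(x-z,Y)^2$ for all $x,z$. Suppose also that, for each $z$, the map $Y\ni y\mapsto P_YA(z+y)$ is the gradient of a function on $Y$. Then $A\in\mathcal C(\alpha,3\ell)$, where $\frac1{2\alpha}=3\ell+\frac{8\ell^2}m$.*

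**Proof.** Fix $z$, and put $E=z+Y$ and $g=A-Az$. There is a function $f$ on $E$ whose gradient along $Y$ is $P_Yg$. It is convex because $A$ is monotone. Hence, for $x,y\in E$,

$$f(y)-f(x)\le\langle g(y),y-x\rangle\le\tfrac12\langle g(x)+g(y),y-x\rangle+\tfrac\ell2\|y-x\|^2 .$$

Since $\frac{3\ell}4-\frac{\ell}{12}\ge\frac\ell2$, Lemma 2.3 applies with $L=3\ell$. Let $\varphi_z$ be the resulting extension. The map $g-\nabla\varphi_z$ is $4\ell$-Lipschitz and vanishes on $E$, so

$$\|g(x)-\nabla\varphi_z(x)\|^2\le16\ell^2\operatorname{dist}(x-z,Y)^2\le\frac{16\ell^2}mq_z(x),\quad\forall x\in H.$$

Now use Lemma 2.4(ii). □

In the rest of this section, $A\in\mathcal C(\alpha,\nu)$, $B$ is maximal monotone and $S\neq\emptyset$. An inverse strongly monotone operator is constant on $S$. This fails in our class, and the next lemma is the substitute.

**Lemma 2.6.** (i) *If $z\in S$ and $v\in(A+B)y$, then $0\le q_z(y)\le\|v\|\|y-z\|$.*

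(ii) *If $p,z\in S$, then $q_z(p)=0$ and $\nabla\varphi_z(p)=Ap-Az$. Moreover, $A$ is affine on $S$.*

(iii) *If $v_k\in(A+B)y_k$, $v_k\to0$ and $y_k\rightharpoonup p$, then $p\in S$ and $Ay_k\rightharpoonup Ap$.*

**Proof.** (i) Monotonicity of $B$ gives $\langle v-Ay+Az,y-z\rangle\ge0$.

(ii) The two identities follow from (i) with $v=0$ and from (2.2). For $t\in[0,1]$, put $p_t=(1-t)z+tp$ and $a_t=(1-t)Az+tAp$. For every $x\in H$,

$$\langle Ax-a_t,x-p_t\rangle=(1-t)q_z(x)+tq_p(x)-t(1-t)q_z(p)\ge0 .$$

Maximality of $A$ gives $a_t=Ap_t$.

(iii) Closedness of the graph gives $p\in S$. By (i), $q_p(y_k)\to0$, and so $\langle Ay_k,y_k-p\rangle\to0$. Let $a$ be the weak limit of a subsequence of the bounded sequence $\{Ay_k\}$. Along this subsequence,

$$0\le\langle Ay_k-Ax,y_k-x\rangle\to\langle a-Ax,p-x\rangle,\quad\forall x\in H.$$

Thus $a=Ap$ by maximality. □

The forward–backward map may increase the distance to a solution. We therefore use a modified energy.

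**Lemma 2.7.** *Let $z\in S$, $0<r\le\bar r<2\alpha$ and $\kappa=1-\frac{\bar r}{2\alpha}$. The function*

$$V_r(x)=\tfrac12\|x-z\|^2+r\varphi_z(x)$$

*is convex, has a $2$-Lipschitz gradient, and satisfies $\frac\kappa2\|x-z\|^2\le V_r(x)\le\|x-z\|^2$. If $x,f\in H$ and $y=J_r^B(x-rAx-f)$, then*

$$V_r(y)\le V_r(x)-\frac\kappa2\|y-x\|^2-\langle f,y-z\rangle. \tag{2.5}$$

**Proof.** The first assertions follow from $r\nu\le1-\kappa$ and (2.3). Since $x-rAx-f-y\in rBy$ and $-rAz\in rBz$, monotonicity of $B$ and (2.1) give

$$\langle x-y-f,y-z\rangle\ge r\langle Ax-Az,y-z\rangle\ge r\varphi_z(y)-r\varphi_z(x)-\frac r{4\alpha}\|y-x\|^2 .$$

Substituting $2\langle x-y,y-z\rangle=\|x-z\|^2-\|y-z\|^2-\|y-x\|^2$ yields (2.5). □

The last lemma identifies the limit and controls the viscosity term.

**Lemma 2.8.** *Let $G$ be strongly positive with coefficient $\bar\gamma$, let $h$ be a $\theta$-contraction, and let $\gamma>0$ and $s\ge0$. Put $F=G-\gamma h$ and $R=I+sA$, and assume that*

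$$\mu:=\bar\gamma-s\nu\,\delta(G)-\gamma\theta\sqrt{1+s^2\nu^2}>0 .$$

*Then there is exactly one $z\in S$ such that*

$$\langle Fz,Rp-Rz\rangle\ge0,\quad\forall p\in S. \tag{2.6}$$

*Moreover, for each $\varepsilon>0$ there is $C_\varepsilon>0$ such that, whenever $v\in(A+B)y$,*

$$\langle Fy,\,y-z+s\nabla\varphi_z(y)\rangle\ge\frac\mu2\|y-z\|^2-\varepsilon-C_\varepsilon\|v\|^2. \tag{2.7}$$

**Proof.** First let $y\ne z$ be arbitrary points of $H$, and put $u=y-z$. Write $\nabla\varphi_z(y)=g'+g''$, where $g'\in\mathbb Ru$ and $g''\perp u$. By Lemma 2.4, $\|g''\|\le\nu\|u\|$ and

$$\|g'\|\le\frac{q_z(y)}{\|u\|}+\sqrt{\frac{2q_z(y)}\alpha}\le\frac{\sqrt3+\sqrt2}{\sqrt\alpha}\sqrt{q_z(y)} .$$

Orthogonality gives

$$\langle Gu,u+sg''\rangle\ge(\bar\gamma-s\nu\,\delta(G))\|u\|^2,\qquad\|u+sg''\|\le\sqrt{1+s^2\nu^2}\,\|u\|.$$

Since $F$ is Lipschitz, there is a constant $c$ such that, for all $y,z\in H$,

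$$\langle Fy-Fz,\,y-z+s\nabla\varphi_z(y)\rangle\ge\mu\|y-z\|^2-c\|y-z\|\sqrt{q_z(y)}. \tag{2.8}$$

The map $R$ is affine and Lipschitz on $S$, and the span of $S-S$ is $\bigcup_{t>0}t(S-S)$. Hence there is a bounded linear operator $\Lambda$ on $H$ with $Rp-Rp'=\Lambda(p-p')$ for $p,p'\in S$. By (2.8) and Lemma 2.6(ii), the Lipschitz map $\Lambda^*F$ is $\mu$-strongly monotone on $S$. So $P_S(I-t\Lambda^*F)$ is a contraction of $S$ for small $t>0$. Its fixed point is the unique solution $z$ of (2.6).

Fix this $z$. By (2.8), (2.2) and Lemma 2.6(i), there is a constant $c'$ such that the left side of (2.7) is at least

$$\mu\|u\|^2+\langle Fz,Ry-Rz\rangle-c'(1+\|u\|)\sqrt{\|v\|\|u\|},\qquad u=y-z.$$

Suppose that for some $\varepsilon>0$ no constant $C_\varepsilon$ works. Then for each $k\in\mathbb N$ there are $y_k=z+u_k$ and $v_k\in(A+B)y_k$ with

$$\frac\mu2\|u_k\|^2+\varepsilon+k\|v_k\|^2<-\langle Fz,Ry_k-Rz\rangle+c'(1+\|u_k\|)\sqrt{\|v_k\|\|u_k\|}. \tag{2.9}$$

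By Young's inequality, the right side is at most $\frac\mu4\|u_k\|^2+c''(1+\|v_k\|^2)$, with $c''$ independent of $k$. Hence $\{u_k\}$ is bounded and $v_k\to0$. By Lemma 2.6(iii), along a subsequence we have $y_k\rightharpoonup p\in S$ and $Ry_k\rightharpoonup Rp$. Now (2.9) gives $\varepsilon\le-\langle Fz,Rp-Rz\rangle$, contrary to (2.6). □

## 3. Main results

We first prove convergence of (1.3) for $A\in\mathcal C(\alpha,\nu)$. We then show that this hypothesis is exact for linear operators.

**Theorem 3.1.** *Let $A\in\mathcal C(\alpha,\nu)$, and let $B$ be maximal monotone with $S=(A+B)^{-1}0\ne\emptyset$. Let $G$ be a strongly positive bounded linear operator with coefficient $\bar\gamma$, let $h$ be a $\theta$-contraction, and let $\gamma>0$. Let $\{\alpha_n\}\subset(0,1)$ and $\{\beta_n\},\{t_n\}\subset[0,1]$, and assume:*

(H1) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(H2) *$0<\inf r_n\le\sup r_n<2\alpha$ and $\sum\nu|r_{n+1}-r_n|<\infty$;*

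(H3) *$\|e_n\|\le e_n'+o(\alpha_n)$, where $e'_n\ge0$ and $\sum e_n'<\infty$;*

(H4) *$\gamma\theta\sqrt{1+r^2\nu^2}+r\nu\,\delta(G)<\bar\gamma$, where $r=\limsup r_n$.*

*Then, for every $x_1\in H$, the sequence (1.3) converges strongly to the unique $z\in S$ such that*

$$\langle Gz-\gamma h(z),\,p-z+r(Ap-Az)\rangle\ge0,\quad\forall p\in S. \tag{3.1}$$

**Proof.** Apply Lemma 2.8 with $s=r$ to obtain $\mu$ and $z$. Apply Lemma 2.7 with this $z$ and $\bar r=\sup r_n$. Put

$$V_n=V_{r_n},\qquad T_n=J_{r_n}^B(I-r_nA),\qquad\lambda_n=(1-t_n)(1-\beta_n).$$

Then $z_n=x_n+\lambda_n(T_nx_n-x_n)$. With $y_n=T_nz_n$ and $f_n=Gy_n-\gamma h(x_n)$, the rule reads

$$x_{n+1}=y_n-\alpha_nf_n+e_n .$$

We also set

$$a_n=V_n(x_n),\qquad d_n=\|z_n-x_n\|+\|y_n-z_n\|,\qquad M_n=1+\|x_n-z\|.$$

Below, $c$ denotes constants that do not depend on $n$.

*Step 1. Elementary bounds.* The maps $T_n$ fix $z$ and have a common Lipschitz constant, and $\{e_n\}$ is bounded. Therefore

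$$\|y_n-z\|+\|f_n\|+\|x_{n+1}-z\|\le cM_n,\qquad\|f_n-Fy_n\|\le cd_n. \tag{3.2}$$

The vector $v_n=(z_n-y_n)/r_n+Ay_n-Az_n$ satisfies

$$v_n\in(A+B)y_n,\qquad\|v_n\|\le c(d_n+\alpha_nM_n). \tag{3.3}$$

The term $\alpha_nM_n$ is included for use in Theorem 3.2.

*Step 2. The energy inequality.* Convexity of $V_n$ and (2.5) give

$$V_n(z_n)\le a_n-\frac\kappa2\lambda_n\|T_nx_n-x_n\|^2\le a_n-\frac\kappa2\|z_n-x_n\|^2. \tag{3.4}$$

A second use of (2.5) gives $V_n(y_n)\le a_n-\frac\kappa4d_n^2$. Since $\nabla V_n$ is $2$-Lipschitz,

$$V_n(x_{n+1}-e_n)\le a_n-\frac\kappa4d_n^2-\alpha_n\langle f_n,\nabla V_n(y_n)\rangle+\alpha_n^2\|f_n\|^2 .$$

Put $g_n=y_n-z+r\nabla\varphi_z(y_n)$. By (2.3),

$$\|g_n\|\le cM_n,\qquad\|\nabla V_n(y_n)-g_n\|\le c\nu|r_n-r|M_n,$$

and $\nu|r_n-r|\to0$ by (H2). Furthermore, (2.3) and (3.2) give

$$V_{n+1}(x_{n+1})-V_n(x_{n+1}-e_n)\le c\big(\|e_n\|+\nu|r_{n+1}-r_n|\big)M_n^2 .$$

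By (H1)–(H3), there is therefore a summable sequence $b_n\ge0$ such that

$$a_{n+1}\le a_n-\frac\kappa4d_n^2-\alpha_n\langle f_n,g_n\rangle+\big(o(\alpha_n)+b_n\big)M_n^2. \tag{3.5}$$

*Step 3. The viscosity term.* Fix $\eta\in(0,1]$ and put $\varepsilon=\kappa\mu\eta/96$. By (2.7) and (3.2),

$$\langle f_n,g_n\rangle\ge\frac\mu2\|y_n-z\|^2-\varepsilon-C_\varepsilon\|v_n\|^2-cd_nM_n .$$

We have $M_n\ge1$ and

$$\|y_n-z\|^2\ge\tfrac12\|x_n-z\|^2-d_n^2\ge\tfrac12a_n-d_n^2,\qquad cd_nM_n\le\varepsilon M_n^2+\frac{c^2}{4\varepsilon}d_n^2 .$$

Together with (3.3), this gives a constant $C'_\varepsilon$ such that

$$\langle f_n,g_n\rangle\ge\frac\mu4a_n-(2\varepsilon+C_\varepsilon'\alpha_n^2)M_n^2-C'_\varepsilon d_n^2 .$$

Insert this in (3.5). Since $\alpha_nC'_\varepsilon\le\kappa/4$ eventually, we obtain, for all large $n$,

$$a_{n+1}\le\Big(1-\frac\mu4\alpha_n\Big)a_n+(3\varepsilon\alpha_n+b_n)M_n^2. \tag{3.6}$$

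*Step 4. Convergence.* Lemma 2.7 gives $M_n^2\le\frac4\kappa(1+a_n)$. Put $b_n'=4b_n/\kappa$. Since $12\varepsilon/\kappa=\mu\eta/8$, (3.6) implies

$$a_{n+1}\le\Big(1-\frac\mu8\alpha_n+b_n'\Big)a_n+\frac\mu8\eta\alpha_n+b_n' .$$

Hence $s_n=\max\{a_n-\eta,0\}$ satisfies, for all large $n$,

$$s_{n+1}\le\Big(1-\frac\mu8\alpha_n\Big)s_n+b_n'(s_n+2).$$

In particular $s_{n+1}+2\le(1+b_n')(s_n+2)$, so $\{s_n\}$ is bounded. Lemma 2.1 now gives $s_n\to0$, that is, $\limsup a_n\le\eta$. Since $\eta$ is arbitrary and $\frac\kappa2\|x_n-z\|^2\le a_n$, we conclude that $x_n\to z$. □

Condition (H4) always holds in Halpern's case, where $G=I$ and $h$ is constant. Since $r\nu<1$, it also holds when $G=\bar\gamma I$ and $\sqrt2\gamma\theta\le\bar\gamma$. For general $G$ and $h$, we can keep both the original bound $\gamma\theta<\bar\gamma$ and the original limit by moving the viscosity term.

**Theorem 3.2.** *Assume the hypotheses of Theorem 3.1, with (H4) weakened to $\gamma\theta<\bar\gamma$. Replace the last line of (1.3) by*

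$$x_{n+1}=J_{r_n}^B\big(\alpha_n\gamma h(x_n)+(I-\alpha_nG)z_n-r_nAz_n\big)+e_n. \tag{3.7}$$

*Then $\{x_n\}$ converges strongly to the unique solution $z\in S$ of (1.4).*

**Proof.** Apply Lemma 2.8 with $s=0$. Keep the notation of the preceding proof, except that now

$$f_n=Gz_n-\gamma h(x_n),\qquad y_n=J_{r_n}^B(z_n-r_nAz_n-\alpha_nf_n),$$

$$g_n=y_n-z,\qquad v_n=(z_n-y_n-\alpha_nf_n)/r_n+Ay_n-Az_n .$$

Then $x_{n+1}=y_n+e_n$, and (3.2)–(3.4) hold for the same reasons as before. By (3.4) and (2.5) with $f=\alpha_nf_n$,

$$V_n(x_{n+1}-e_n)\le a_n-\frac\kappa4d_n^2-\alpha_n\langle f_n,g_n\rangle .$$

The bound on $V_{n+1}(x_{n+1})-V_n(x_{n+1}-e_n)$ is unchanged, so (3.5) holds. Steps 3 and 4 now apply verbatim. □

We turn to necessity. By the *homogeneous rule* we mean (1.3) with $G=I$, $h=0$ and $e_n=0$. Recall that a bounded linear operator $A$ is $\alpha$-inverse strongly monotone if and only if $\|I-2\alpha A\|\le1$. The next theorem shows that convergence is governed by the numerical radius of this operator instead.

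**Theorem 3.3.** *Let $H$ be a complex Hilbert space, regarded as a real one with $\langle\cdot,\cdot\rangle=\operatorname{Re}(\cdot,\cdot)$. Let $A$ be bounded and complex-linear, let $\alpha>0$, and let $\{\alpha_n\}\subset(0,1)$ satisfy (H1). The following are equivalent:*

(a) *$w(I-2\alpha A)\le1$;*

(b) *$A\in\mathcal C(\alpha)$;*

(c) *the homogeneous rule converges strongly for every maximal monotone $B$ with $S\ne\emptyset$, every $x_1$, every constant step $r\in(0,2\alpha)$ and all constant $t,\beta\in(0,1)$.*

**Proof.** (a)⇒(b). Apply Lemma 2.2 to $M=I-2\alpha A$. For all $u,v\in H$,

$$2\langle Mu,v\rangle\le2\|(I-Z)^{1/2}u\|\|(I+Z)^{1/2}v\|\le\|u\|^2-\langle Zu,u\rangle+\|v\|^2+\langle Zv,v\rangle .$$

Equivalently,

$$4\alpha\langle Au,v\rangle+\|v-u\|^2\ge\langle Zu,u\rangle-\langle Zv,v\rangle.$$

With $u=x-z$ and $v=y-z$, this is (2.1) for $\varphi_z(x)=-\frac1{4\alpha}\langle Z(x-z),x-z\rangle$. The gradient of this function is $\frac1{2\alpha}$-Lipschitz.

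(b)⇒(c). This is a case of Theorem 3.1.

(c)⇒(a). Suppose (a) fails. Then there are a unit vector $u$ and $r\in(0,2\alpha)$ such that $\zeta=((I-rA)u,u)$ has modulus greater than one. Take $B=N_{\mathbb Cu}$, so that $0\in S$. On $\mathbb Cu$, the map $J_r^B(I-rA)$ is multiplication by $\zeta$. Choose $t,\beta$ with $\lambda=(1-t)(1-\beta)$ so small that $|\zeta(1-\lambda+\lambda\zeta)|>1$. Starting from $x_1=u$, we have

$$x_{n+1}=(1-\alpha_n)\zeta(1-\lambda+\lambda\zeta)x_n,$$

and so $\|x_n\|\to\infty$. □

A bounded linear operator $A$ on a real Hilbert space lies in $\mathcal C(\alpha,\nu)$ if and only if its complexification $A\oplus A$ does. Indeed, potentials can be added over the two factors, or restricted to one of them. Thus (a), applied to the complexification, also describes the real linear members of $\mathcal C(\alpha)$.

In finite dimensions, the existence of a usable step size can be decided without complexifying.

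**Theorem 3.4.** *Let $A$ be a monotone linear operator on $\mathbb R^d$, and let $Y=\ker(A+A^{T})$. The following are equivalent:*

(a) *$P_YAP_Y=0$;*

(b) *$A\in\mathcal C(\alpha)$ for some $\alpha>0$;*

(c) *for some parameters with $\alpha_n\in(0,1)$, $\beta_n,t_n\in[0,1]$, (H1) and $\inf r_n>0$, the homogeneous rule converges for every $x_1$ and every maximal monotone $B$ with $S\neq\emptyset$.*

**Proof.** (a)⇒(b). There is $m>0$ with $\langle Au,u\rangle\ge m\operatorname{dist}(u,Y)^2$ for all $u$. The map $Y\ni y\mapsto P_YA(z+y)$ is constant, so Lemma 2.5 applies.

(b)⇒(c). Use Theorem 3.1 with $r_n=\alpha$.

(c)⇒(a). The operator $P_YA|_Y$ is skew-symmetric. If it is nonzero, it acts on some invariant plane, identified with $\mathbb C$, as multiplication by $i\omega$ with $\omega\ne0$. Take $B=N_Y$ and $x_1\ne0$ in this plane. Then

$$x_{n+1}=(1-\alpha_n)(1-ir_n\omega)(1-i\lambda_nr_n\omega)x_n .$$

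Since $\alpha_n\to0$ and $\inf r_n>0$, we get $\|x_n\|\to\infty$. □

The same energy extends the classical weak convergence theorem for (1.2).

**Theorem 3.5.** *Let $A\in\mathcal C(\alpha)$, let $B$ be maximal monotone with $S\ne\emptyset$, and let $0<r<2\alpha$. Then (1.2) converges weakly to a point of $S$.*

**Proof.** Let $z\in S$. By Lemma 2.7, $V_r(x_n)$ converges, $\{x_n\}$ is bounded and $x_{n+1}-x_n\to0$. Hence the vectors

$$(x_n-x_{n+1})/r+Ax_{n+1}-Ax_n\in(A+B)x_{n+1}$$

tend to zero. By Lemma 2.6, all weak cluster points of $\{x_n\}$ lie in $S$, and $q_z(x_n)\to0$.

For $u=x-z$ and $t\in[0,1]$, monotonicity gives $0\le\langle A(z+tu)-Az,u\rangle\le q_z(x)$. In particular, $q_z(z+tu)\le q_z(x)$. Integrating $\langle\nabla\varphi_z(z+tu),u\rangle$ over $[0,1]$ and using (2.2), we obtain

$$|\varphi_z(x)|\le q_z(x)+\|x-z\|\sqrt{2q_z(x)/\alpha}.$$

Thus $\varphi_z(x_n)\to0$, so $\|x_n-z\|$ converges for every $z\in S$. Opial's lemma [4] completes the proof. □

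We compare these results with earlier ones.

(1) For $\nu=0$, the series in (H2) vanishes, (H4) becomes $\gamma\theta<\bar\gamma$, and (3.1) becomes (1.4). Hence Theorem 3.1 contains Theorems 3.1 and 3.2 of [8], with the limit identified as in the proofs there. The formula $z=P_S\gamma h(z)$ displayed in [8] agrees with (1.4) when $G=I$.

(2) In Theorem 3.4, inverse strong monotonicity is equivalent to $AP_Y=0$, whereas convergence requires only $P_YAP_Y=0$. The latter holds for every monotone matrix with $\dim Y\le1$.

(3) The methods of [15, 22, 23] handle every monotone Lipschitz operator, at the price of modifying the forward–backward step. For linear operators, Theorems 3.3 and 3.4 determine when no modification is needed. The admissible steps can then be larger than for those methods (Example 5.1).

## 4. Some Applications

In both applications $B=N_C$, where $C$ is a nonempty closed convex set that may couple all the variables. Then $J_r^B=P_C$, and

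$$S=\{z\in C:\langle Az,x-z\rangle\ge0\ \text{ for all }x\in C\}.$$

### 4.1. Saddle point problems

Let $H=H_1\times H_2$, and let $\Phi:H\to\mathbb R$ have an $\ell$-Lipschitz gradient. Assume that $\Phi(\xi,\eta)$ is $m$-strongly convex in $\xi$ and concave in $\eta$, where $0<m\le\ell$. Put $A=(\nabla_\xi\Phi,-\nabla_\eta\Phi)$. When $C$ is a product, $S$ is the set of saddle points of $\Phi$ on $C$. The iteration (1.2) is simultaneous projected gradient descent–ascent, with one step size for both variables.

**Theorem 4.1.** *Assume $S\ne\emptyset$, and let*

$$0<r<\frac{m}{\ell(2\ell+m)}. \tag{4.1}$$

*Then (1.2) converges weakly to a point of $S$. Let $r_n=r$, let $G,h,\gamma,\beta_n,t_n$ be as in Theorem 3.2, and assume (H1) and (H3). Then (3.7) converges strongly to the solution of (1.4). If (H4) holds with $\nu=\ell$, then (1.3) converges strongly to the solution of (3.1).*

**Proof.** Let $z=(\xi_0,\eta_0)$ and $x=(\xi,\eta)$. The saddle operator of the convex–concave function $\Phi-\frac m2\|\xi\|^2$ is monotone, so $q_z(x)\ge m\|\xi-\xi_0\|^2$. Up to a constant, define

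$$\varphi_z(x)=-\Phi(2\xi_0-\xi,\eta)-\langle Az,x\rangle .$$

Then $\nabla\varphi_z(x)=A(2\xi_0-\xi,\eta)-Az$ is $\ell$-Lipschitz, and

$$\|Ax-Az-\nabla\varphi_z(x)\|^2\le4\ell^2\|\xi-\xi_0\|^2\le\frac{4\ell^2}mq_z(x).$$

By Lemma 2.4(ii), $A\in\mathcal C(\alpha,\ell)$ with $\frac1{2\alpha}=\ell+\frac{2\ell^2}m$. Apply Theorems 3.1, 3.2 and 3.5. □

The bound (4.1) is asymptotically exact as $\ell/m\to\infty$. To see this, let $k=\ell-m>0$ and take $\Phi(\xi,\eta)=\frac m2|\xi|^2+k\operatorname{Re}(\xi\bar\eta)$ on $\mathbb C\times\mathbb C$. For $u=(\sin t,i\cos t)$,

$$|1-r(Au,u)|^2=1+2r(2rk^2-m)t^2+O(t^4).$$

If $r>m/(2(\ell-m)^2)$, this exceeds one for small $t\neq0$. With $C=\mathbb Cu$, the proof of Theorem 3.3 then gives unbounded sequences for (1.2), and for the homogeneous rule with small $\lambda$.

### 4.2. The generalized Nash equilibrium problem

Let $H=H_1\times\dots\times H_N$. Player $i$ chooses $x^i\in H_i$ to minimize a differentiable cost $f_i(x)$, convex in $x^i$, subject to the shared constraint $x\in C$. Put $Ax=(\nabla_{x^i}f_i(x))_{i=1}^N$. The points of $S$ are the variational equilibria of the game. The next result lets strong monotonicity fail in the variables of one player.

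**Theorem 4.2.** *Assume that $S\ne\emptyset$, that $A$ is $\ell$-Lipschitz with $\ell>0$, and that for some $m>0$,*

$$\langle Ax-Ay,x-y\rangle\ge m\sum_{i=1}^{N-1}\|x^i-y^i\|^2,\quad\forall x,y\in H.$$

*Then the assertions of Theorem 4.1 hold for $0<r<m/(\ell(8\ell+3m))$, with $\nu=3\ell$ in (H4).*

**Proof.** Let $Y=\{0\}\times\dots\times\{0\}\times H_N$. The map $y\mapsto P_YA(z+y)$ is the gradient of $y\mapsto f_N(z+y)$ on $Y$. Apply Lemma 2.5 and Theorems 3.1, 3.2 and 3.5. □

## 5. Examples

Fix $\alpha>0$ and $0<\nu\le\frac1{2\alpha}$, and put

$$A=\begin{pmatrix}1/\alpha&\nu\\-\nu&0\end{pmatrix}. \tag{5.1}$$

In all three examples $e_n=0$ and (H1) holds.

**Example 5.1** (the class is strictly larger). Write $u=x-z$ and $v=y-z$, and take $\varphi_z(x)=\nu u_1u_2$. The left side of (2.1) minus its right side equals

$$\frac1{4\alpha}\big[(u_1+v_1)^2+(v_2-u_2)^2\big]-\nu(u_1+v_1)(v_2-u_2)\ge0 .$$

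Thus $A\in\mathcal C(\alpha,\nu)$. For $p=(0,1)$ we have $\langle Ap,p\rangle=0$ and $Ap\ne0$, so $A$ is not inverse strongly monotone with any constant.

For $\nu=\frac1{2\alpha}$ we have $\|A\|=(1+\sqrt2)/(2\alpha)$, so our step range is $r\|A\|<1+\sqrt2$. The general ranges in [23] and [15] are $r\|A\|<1$ and $r\|A\|<\frac12$, respectively.

There is also a gain for operators covered by [8]. For $\varepsilon>0$, the operator $A+\varepsilon I$ is inverse strongly monotone. Testing at $p$ shows that its constant is at most $\varepsilon/\nu^2$, so [8] requires $r<2\varepsilon/\nu^2$. Adding the inequalities (2.1) for $A$ and $\varepsilon I$ shows that our range contains all constant steps $r<2\alpha/(1+\alpha\varepsilon)$. The ratio of the two bounds tends to infinity as $\varepsilon\to0$.

**Example 5.2** ((H4) is sharp for scalar $G$). Let

$$B=\begin{pmatrix}0&-\nu\\\nu&0\end{pmatrix},\qquad r_n=r\in(0,2\alpha),\qquad k=(r\nu,1).$$

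Then $S=\{0\}\times\mathbb R$. Denote coordinates by superscripts. The map $T=J_r^B(I-rA)$ satisfies

$$\langle Tx,k\rangle=\langle x,k\rangle,\qquad(Tx)^{(1)}=\tau x^{(1)},\qquad\tau=1-\frac{r}{\alpha(1+r^2\nu^2)}\in(-1,1).$$

Take $G=\bar\gamma I$ and $h(x)=\theta x^{(2)}k/\|k\|+k$, where $\gamma\theta\|k\|=\bar\gamma$. Then $\gamma\theta<\bar\gamma$, but the two sides of (H4) are equal. For any $\beta_n,t_n\in[0,1]$, the rule (1.3) gives

$$\langle x_{n+1}-x_n,k\rangle=\alpha_n\big(\gamma\|k\|^2-\bar\gamma r\nu x_n^{(1)}\big). \tag{5.2}$$

If $\{x_n\}$ were bounded, then $|x^{(1)}_{n+1}|\le|\tau||x_n^{(1)}|+O(\alpha_n)$, and so $x_n^{(1)}\to0$. By (5.2) this would force $\langle x_n,k\rangle\to\infty$. Hence every sequence generated by (1.3) is unbounded.

The same $A$ and $B$ show that (3.1) and (1.4) can select different points. Take $G=I$, $\gamma=1$ and $h\equiv(1,0)$. Then (1.3) converges to $(0,r\nu)$, while (3.7) converges to $(0,0)$.

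**Example 5.3** (the variation condition in (H2) cannot be omitted). Let (5.1) act on $\mathbb C^2$, where it still belongs to $\mathcal C(\alpha,\nu)$. Let the steps alternate between any two distinct numbers $r,r'\in(0,2\alpha)$. For real $\omega$, put

$$B=\begin{pmatrix}i&-\nu\\\nu&i\omega\end{pmatrix},\qquad T_r=(I+rB)^{-1}(I-rA).$$

The matrix $B$ is skew-Hermitian, hence maximal monotone, and $A+B=\operatorname{diag}(\frac1\alpha+i,\,i\omega)$.

At $\omega=0$, the matrix $T_r$ fixes $p=(0,1)$. It multiplies the first coordinate by

$$\frac{1+r^2\nu^2-r/\alpha}{1+r^2\nu^2+ir},$$

which has modulus less than one. So $1$ is a simple eigenvalue of $T_{r'}T_r$. For small $\omega$ there are therefore an eigenvalue $\zeta$ and an eigenvector $x$ of $T_{r'}T_r$, analytic in $\omega$, which equal $1$ and $p$ at $\omega=0$. With $y=T_rx$,

$$(r^{-1}I+B)(y-x)=-(A+B)x,\qquad(r'^{-1}I+B)(\zeta x-y)=-(A+B)y. \tag{5.3}$$

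Write $\zeta=1-i\omega c+O(\omega^2)$ and $y-x=i\omega(\xi,\eta)+O(\omega^2)$. Then $\zeta x-y=i\omega(-\xi,\eta')+O(\omega^2)$, where $\eta+\eta'=-c$. To first order, the second rows of (5.3) give

$$\eta=-r(1+\nu\xi),\qquad\eta'=-r'(1-\nu\xi).$$

Subtracting the first rows then gives

$$(b+i)\xi=-\nu(r-r'),\qquad b=\frac1r+\frac1{r'}-\frac1\alpha+\nu^2(r+r').$$

Hence $c=r+r'-\nu^2(r-r')^2/(b+i)$, and

$$|\zeta|^2=1+\frac{2\nu^2(r-r')^2}{b^2+1}\,\omega+O(\omega^2).$$

Fix a small $\omega>0$ for which $|\zeta|>1$. Put $U_r=T_r((1-\lambda)I+\lambda T_r)$. By continuity, $U_{r'}U_r$ has an eigenvalue of modulus greater than one for every small $\lambda>0$. Start the homogeneous rule, with $(1-t_n)(1-\beta_n)=\lambda$, at a corresponding eigenvector. Then

$$x_{2j+1}=\prod_{n=1}^{2j}(1-\alpha_n)\,(U_{r'}U_r)^jx_1,$$

which is unbounded because $\alpha_n\to0$.

## 6. Conclusions

The general viscosity explicit rule converges strongly, under (H1)–(H4), for the class $\mathcal C(\alpha,\nu)$. The inverse strongly monotone operators are the case $\nu=0$. The class is exact for bounded complex-linear operators and for real monotone matrices, in the senses of Theorems 3.3 and 3.4. When $\nu>0$, some restriction on the variation of the steps is needed, and (H4) is sharp for scalar $G$. We have not determined the weakest restriction on the steps, or the exact class of nonlinear operators for which the rule converges for every $B$.

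## References

[1] S.A. Alghunaim and A.H. Sayed, *Linear convergence of primal–dual gradient methods and their performance in distributed optimization*, Automatica, 2020, 117, 109003.

[2] T. Ando, *Structure of operators with numerical radius one*, Acta Sci. Math. (Szeged), 1973, 34, 11–15.

[3] D. Azagra, E. Le Gruyer and C. Mudarra, *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces*, J. Funct. Anal., 2018, 274, 3003–3032.

[4] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[5] M.N. Bùi and P.L. Combettes, *Bregman forward-backward operator splitting*, Set-Valued Var. Anal., 2021, 29, 583–603.

[6] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision, 2011, 40, 120–145.

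[7] G.H.G. Chen and R.T. Rockafellar, *Convergence rates in forward-backward splitting*, SIAM J. Optim., 1997, 7, 421–444.

[8] P. Cholamjiak, S. Suantai and P. Sunthrayuth, *Strong convergence of a general viscosity explicit rule for the sum of two monotone operators in Hilbert spaces*, J. Appl. Anal. Comput., 2019, 9, 2137–2155.

[9] S.S. Du and W. Hu, *Linear convergence of the primal-dual gradient method for convex-concave saddle point problems without strong convexity*, Proc. Mach. Learn. Res., 2019, 89, 196–205.

[10] E. Le Gruyer, *Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space*, Geom. Funct. Anal., 2009, 19, 1101–1118.

[11] L. Lessard, B. Recht and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., 2016, 26, 57–95.

[12] L.J. Lin and W. Takahashi, *A general iterative method for hierarchical variational inequality problems in Hilbert spaces and applications*, Positivity, 2012, 16, 429–453.

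[13] P.L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., 1979, 16, 964–979.

[14] G. López, V. Martín-Márquez, F. Wang and H.-K. Xu, *Forward-backward splitting methods for accretive operators in Banach spaces*, Abstr. Appl. Anal., 2012, Art. ID 109236.

[15] Y. Malitsky and M.K. Tam, *A forward-backward splitting method for monotone inclusions without cocoercivity*, SIAM J. Optim., 2020, 30, 1451–1472.

[16] G. Marino and H.-K. Xu, *A general iterative method for nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., 2006, 318, 43–52.

[17] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., 2000, 241, 46–55.

[18] R.R. Rosales, B. Seibold, D. Shirokoff and D. Zhou, *Unconditional stability for multistep ImEx schemes: theory*, SIAM J. Numer. Anal., 2017, 55, 2336–2360.

[19] Y. Shehu, *The sharp step-size constant for one-call reflection splittings on monotone inclusions*, arXiv:2609.18373, 2026.

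[20] E. Sulaver, *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, arXiv:2612.09454, 2026.

[21] T. Suzuki, *Moudafi's viscosity approximations with Meir–Keeler contractions*, J. Math. Anal. Appl., 2007, 325, 342–352.

[22] D.V. Thong and P. Cholamjiak, *Strong convergence of a forward-backward splitting method with a new step size for solving monotone inclusions*, Comput. Appl. Math., 2019, 38. DOI: 10.1007/s40314-019-0855-z.

[23] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., 2000, 38, 431–446.

[24] J.C. Wells, *Differentiable functions on Banach spaces with Lipschitz derivatives*, J. Differential Geom., 1973, 8, 135–152.

[25] J.C. Willems, *Dissipative dynamical systems, Part I: General theory*, Arch. Rational Mech. Anal., 1972, 45, 321–351.

[26] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., 2002, 66, 240–256.
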